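# Calibrating the Latency-Response Theory Model: Minimax Rates for the Ability–Speed Correlation with Few LLMs and Many Items

Claude

*Autonomous unpublished manuscript*

## Abstract

The Latency-Response Theory (LaRT) model evaluates large language models (LLMs) from response accuracy and chain-of-thought (CoT) length, linking the two through a correlation $\rho$ between latent ability and latent speed. The model is identifiable, but the number of LLMs needed to calibrate it has been studied only empirically. We find the minimax rate for estimating $|\rho|$ from $N$ LLMs and $J$ items. Suppose the item parameters are bounded, $\rho$ and the CoT discriminations are bounded away from zero, no item dominates, and the squared accuracy discriminations sum to at least $s$. Then the rate is
$$\min\Big\{1,\ \frac1{\sqrt N}\Big(1+\frac1s+\frac{J}{Ns^2}\Big)\Big\}.$$
An explicit estimator attains it, and the lower bound holds even for nonnegative discriminations. For fixed $s$, order $J^{2/3}$ LLMs are therefore necessary and sufficient. The same rate governs the relative error in the sum of squared discriminations. For that target, accuracy data alone need at least order $J$ LLMs when negative discriminations are allowed. We then treat $K$ abilities, with individually weak items, a loading matrix whose singular values are of order one, and $N\le J$. The minimax rate for the squared multiple correlation is $\min\{1,J^K/N^{K+1/2}\}$, so the requirement rises to $J^{2K/(2K+1)}$ LLMs.

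## 1 Introduction

Item response theory (IRT) is now a common tool for ranking LLMs. Before it can be used, its population parameters must be calibrated on a panel of LLMs. Running an LLM on a full benchmark is expensive, so the panel is often smaller than the number of items.

Xu, Liu, Wang and Gu (2025) proposed LaRT, which adapts the hierarchical model of van der Linden (2007) so that CoT length informs ability. All of this information passes through the correlation $\rho$. They prove that the model is identifiable, and that the latent traits have an asymptotically normal posterior when the population parameters are known. They also name *LLM efficiency*, the size of panel needed for calibration, as a desideratum, and report that LaRT improves on IRT in this respect. Their MATH500 analysis has about 140 LLMs and 500 items. Identifiability concerns an infinite panel, so it leaves two questions open. How small can the panel be? How much can CoT lengths reduce it?

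In psychometrics, van der Linden et al. (2010) use response times as collateral information, and Ranger (2013) studies what they can add to ability estimation. The theory of item factor analysis with growing $N$ and $J$ controls errors averaged over items and respondents (Chen et al., 2019; Zhang et al., 2020). We know of no minimax rate for $\rho$ in this literature.

The closest work is in high-dimensional statistics. Without a covariate, a weak factor cannot be detected below the spiked covariance threshold (Baik et al., 2005; Onatski et al., 2013; Perry et al., 2018). For two correlated views, Du et al. (2026) estimate signal strengths above the weak recovery threshold, with dimension proportional to sample size. Kong and Valiant (2018) estimate explained variance in regression from a sublinear sample; see also Verzelen and Gassiat (2018). We borrow two ideas from Kong and Valiant: chain-shaped moment statistics, and replacing $1/x$ by a polynomial. Terms of the form $J^K/N^{K+1/2}$ already occur in their upper bounds. Their optimality results, however, range over general covariance matrices, where the exponent is set by the target accuracy. They do not give lower bounds for a model with a fixed number of factors.

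We make three contributions. *First*, under the conditions of Section 2.2, we determine the minimax rate for $|\rho|$ in LaRT up to constants, jointly in $N$, $J$ and the signal strength. The upper bound uses a multiplicative correction that handles binary responses without requiring small discriminations. The lower bound holds even when the discriminations are known to be nonnegative.

*Second*, we prove that CoT lengths can reduce the required panel polynomially, and we give the limit of this reduction. For fixed signal strength, the total discrimination of a benchmark can be estimated from order $J^{2/3}$ LLMs and no fewer. Accuracy data alone need at least order $J$ when negative discriminations are allowed, as they are in LaRT. The individual discriminations need at least order $J$ even with CoT lengths.

*Third*, we study the multidimensional extension suggested by Xu et al. (2025). For the weak-item class of Section 2.3, the exponents for $K=1,2,3,\dots$ abilities are $2/3,4/5,6/7,\dots$, and each is sharp.

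Section 2 specifies the model, Section 3 gives the estimators, Section 4 states the results, and Section 5 discusses them. The appendices contain the proofs.

## 2 Model and Calibration Targets

### 2.1 Notation

The matrices $\mathbf R=(R_{ij})$ and $\mathbf T=(T_{ij})$ hold the correctness and the CoT length of LLM $i\le N$ on item $j\le J$. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\phi_2(\cdot,\cdot;t)$ for the standard bivariate normal density with correlation $t$. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|Z\|_{L^2}=(EZ^2)^{1/2}$. Total variation distance is denoted by TV. Constants $c,C$, and those hidden in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on the quantities $L$ and $K$ introduced below.

### 2.2 The LaRT model

The pairs $(\theta_i,\tau_i)$ are independent and bivariate normal, with zero means, unit variances and correlation $\rho$. Given these pairs, the observations are independent, with
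$$R_{ij}\sim\mathrm{Bernoulli}\big(\Phi(a_j\theta_i+b_j)\big),\qquad \log T_{ij}\sim N(\omega_j-\varphi_j\tau_i,\lambda_j).$$
All population parameters $\Omega=(a,b,\omega,\varphi,\lambda,\rho)$ are unknown. We call $S=\sum_ja_j^2$ the *total discrimination*. For bounded parameters, it is the order of the test information at $\theta=0$.

**Definition 1.** Fix $L\ge2$, $J\ge5$ and $0<s\le J$. The class $\mathcal C(s)$ consists of all $\Omega$ such that

1. $|a_j|,|b_j|\le L$ and $1/L\le\varphi_j,\lambda_j\le L$ for all $j$, and $1/L\le|\rho|<1$;
2. $\sum_ja_j>0$, $\max_ja_j^2\le S/3$ and $S\ge s$.

The subclass $\mathcal C^+(s)$ further requires $\rho<0$ and $a_j\ge0$ for all $j$.

Condition 2 is a quantitative form of the identifiability condition of Xu et al. (2025), which asks for three nonzero discriminations and a positive sum. We estimate $|\rho|$ because the sign of $\rho$ is fixed only by the sign of $\sum_ja_j$, and this sum may be arbitrarily close to zero. For $S$ we use the loss $\mathrm{rel}(\hat S,S)=\min\{1,|\hat S/S-1|\}$.

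### 2.3 Multidimensional abilities

In the $K$-dimensional model, $\theta_i\sim N(0,I_K)$ and the success probability is $\Phi(a_j^\top\theta_i+b_j)$. The speed remains scalar and jointly normal with $\theta_i$, and $\rho=\operatorname{Cov}(\theta_i,\tau_i)\in\mathbb R^K$. The target is the squared multiple correlation $\|\rho\|^2$, which is invariant under rotations of $\theta$. Let $\mathbf A$ be the matrix with rows $a_j^\top$.

**Definition 2.** The class $\mathcal D_K$ consists of all parameters such that $|b_j|\le L$, $1/L\le\varphi_j,\lambda_j\le L$, $\|\rho\|<1$, $\max_j\|a_j\|\le J^{-1/4}$, and the eigenvalues of $\mathbf A^\top\mathbf A$ lie in $[1/L,L]$.

## 3 Estimation Algorithm

### 3.1 Moment identities

For any $K$, put
$$\alpha_j=\frac{a_j}{\sqrt{1+\|a_j\|^2}},\qquad \beta_j=\frac{b_j}{\sqrt{1+\|a_j\|^2}},\qquad g_j=\phi(\beta_j)\alpha_j,\qquad \nu=-\varphi_1\rho,$$
and let $\Psi(t;\beta,\beta')=\int_0^t\phi_2(\beta,\beta';u)\,du$.

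**Lemma 1.** For a single LLM and $j\ne k$, we have $P(R_j=1)=\Phi(\beta_j)$, $\operatorname{Cov}(\log T_j,\log T_k)=\varphi_j\varphi_k$, and
$$w_j:=\operatorname{Cov}(R_j,\log T_1)=g_j^\top\nu,\qquad \Gamma_{jk}:=\operatorname{Cov}(R_j,R_k)=\Psi(\alpha_j^\top\alpha_k;\beta_j,\beta_k).$$

*Proof.* The response $R_j$ indicates that a standard normal variable exceeds $-\beta_j$. This variable has covariance $\alpha_j^\top\nu$ with $\log T_1$, and covariance $\alpha_j^\top\alpha_k$ with the corresponding variable of item $k$. Gaussian regression gives $w_j$. The formula for $\Gamma_{jk}$ follows because the derivative of the bivariate normal distribution function in its correlation is $\phi_2$ (Plackett, 1954). The other two claims are immediate. ∎

We divide the LLMs into disjoint folds, each consisting of $n$ disjoint pairs. For a pair $(i,i')$, set
$$X_j=(R_{ij}-R_{i'j})/\sqrt2,\qquad U=(\log T_{i1}-\log T_{i'1})/\sqrt2.$$
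The averages of $X_jU$ and $X_jX_k$ over fold $f$ are unbiased estimators $\hat w_j^{(f)}$ and $\hat\Gamma^{(f)}_{jk}$. We set $\Gamma_{jj}=\hat\Gamma^{(f)}_{jj}=0$.

Let $\hat\sigma_{jk}$ be the sample covariance of $\log T_j$ and $\log T_k$, clipped to $[L^{-2},L^2]$. Then $\hat y=\hat\sigma_{12}\hat\sigma_{13}/\hat\sigma_{23}$ is a Lipschitz function of three sample covariances, and
$$E|\hat y-\varphi_1^2|\lesssim N^{-1/2}.\tag{1}$$

### 3.2 One ability

When $K=1$, the covariances $w_j=\nu g_j$ reveal only products of $\rho$ with the item parameters. To separate the two, we use the covariances among responses, weighted by noisy estimates of $w_j$. Define
$$D(t;\beta,\beta')=\frac{\phi(\beta)\phi(\beta')}{\int_0^1\phi_2(\beta,\beta';ut)\,du},\qquad D_{jk}=D(\alpha_j\alpha_k;\beta_j,\beta_k).$$
By Lemma 1, $\Gamma_{jk}D_{jk}=g_jg_k$. With $V=\sum_{j\ne k}g_j^2g_k^2$, it follows that
$$\sum_{j\ne k}w_jw_k\Gamma_{jk}D_{jk}=\nu^2V,\qquad \sum_{j\ne k}w_j^2w_k^2=\nu^4V.$$
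The ratio of these sums is $\nu^2=\rho^2\varphi_1^2$.

**Algorithm 1.** Use six folds with $n=\lfloor N/12\rfloor$. If $N<12$, return any values in $[0,1]$.

1. On fold 4, let $\hat\beta_j$ be $\Phi^{-1}$ of the proportion correct on item $j$, clipped to $[-L,L]$. Let $\hat t_{jk}$ minimize $|\Psi(t;\hat\beta_j,\hat\beta_k)-\hat\Gamma^{(4)}_{jk}|$ over $|t|\le L^2/(1+L^2)$. Put $\hat D_{jk}=D(\hat t_{jk};\hat\beta_j,\hat\beta_k)$.
2. Compute
$$\hat M_1=\sum_{j\ne k}\hat w^{(1)}_j\hat w^{(2)}_k\hat\Gamma^{(3)}_{jk}\hat D_{jk},\qquad \hat M_2=\sum_{j\ne k}\hat w^{(1)}_j\hat w^{(2)}_k\hat w^{(3)}_j\hat w^{(4)}_k.$$
3. Let $\hat x$ be $\hat M_2/\hat M_1$ clipped to $[L^{-4},L^2]$, with $\hat x=1$ if $\hat M_1=0$. Return $\hat r=\min\{1,(\hat x/\hat y)^{1/2}\}$.
4. Put $d_0=L^{-4}\phi(L)^2/(1+L^2)$ and $\hat d_j=\max\{d_0,\ \hat x\,\phi(\hat\beta_j)^2-(\hat w_j^{(4)})^2\}$. Return $\hat S=\sum_j\hat w_j^{(5)}\hat w_j^{(6)}/\hat d_j$.

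The algorithm does not use $s$. It takes $O(NJ^2)$ operations and $O(J^2)$ one-dimensional monotone searches. Because $\hat D_{jk}$ comes from its own fold, the bias it causes is proportional to the signal in the pair $(j,k)$. Uninformative items therefore add no bias, however many there are.

### 3.3 Several abilities

Let $\mathbf G$ have rows $g_j^\top$. On $\mathcal D_K$, the eigenvalues $\varsigma_l$ of $\mathbf G^\top\mathbf G$ lie in $[1/L_1,L_1]$, where $L_1=2L/\phi(L)^2$. Let $o_l$ be the corresponding unit eigenvectors, and let $\mu$ be the measure with mass $\varsigma_l(o_l^\top\nu)^2$ at $\varsigma_l$. Then
$$m_k:=\int x^k\,d\mu=w^\top(\mathbf G\mathbf G^\top)^kw,\qquad \int x^{-1}\,d\mu=\|\nu\|^2 .$$

**Algorithm 2.** Use folds $0,\dots,2K$ with $n=\lfloor N/(4K+2)\rfloor$. If $n=0$, return 0.

1. For $0\le k\le2K-1$, compute $\hat m_k=\hat w^{(0)\top}\hat\Gamma^{(1)}\cdots\hat\Gamma^{(k)}\hat w^{(2K)}$.
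2. Among nonnegative measures on $[1/L_1,L_1]$ with at most $K$ atoms, choose $\hat\mu$ to minimize $\max_k|\int x^kd\hat\mu-\hat m_k|$.
3. Return $\min\{1,\ \hat y^{-1}\int x^{-1}d\hat\mu\}$.

## 4 Theoretical Results

### 4.1 The minimax rate

Define
$$\varepsilon(N,J,s)=\min\Big\{1,\ \frac1{\sqrt N}\Big(1+\frac1s+\frac J{Ns^2}\Big)\Big\}.$$

**Theorem 1.** Let $L\ge2$, $J\ge5$, $0<s\le J$ and $N\ge1$.

1. For every $\Omega\in\mathcal C(s)$, Algorithm 1 satisfies
$$E\big|\hat r-|\rho|\big|+E\,\mathrm{rel}(\hat S,S)\lesssim\varepsilon(N,J,S)\le\varepsilon(N,J,s).$$
2. All estimators $\tilde r$ and $\tilde S$ based on $(\mathbf R,\mathbf T)$ satisfy
$$\sup_{\mathcal C^+(s)}E\big|\tilde r-|\rho|\big|\gtrsim\varepsilon(N,J,s),\qquad \sup_{\mathcal C^+(s)}E\,\mathrm{rel}(\tilde S,S)\gtrsim\varepsilon(N,J,s).$$

Thus, for small $\epsilon$, the number of LLMs needed to reach error $\epsilon$ is of order
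$$\frac{1+s^{-2}}{\epsilon^2}+\Big(\frac J{\epsilon s^2}\Big)^{2/3}.$$
The parametric rate $N^{-1/2}$ is attainable exactly when $s\gtrsim\max\{1,\sqrt{J/N}\}$. This covers benchmarks in which a fixed fraction of the items discriminate well.

The obstacle is not detection of the correlation. By (A.3) below, $\sum_jw_j^2$ can be estimated with vanishing relative error once $N\gg1+\sqrt J/S$. The difficulty is to tell a strongly correlated speed on a weak benchmark from a less correlated speed on a stronger one. Appendices A and B prove the two parts of Theorem 1.

### 4.2 LLM efficiency

**Proposition 1.** Under the assumptions of Theorem 1, there is $c>0$ such that the following hold.

1. If $N\le cJ/s^2$, every estimator based on $\mathbf R$ alone has $\sup_{\mathcal C(s)}E\,\mathrm{rel}(\tilde S,S)\ge c$.
2. If $N\le J/s$, every estimator based on $(\mathbf R,\mathbf T)$ has $\sup_{\mathcal C^+(s)}E\|\tilde a-a\|^2/\|a\|^2\ge c$.

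Both parts follow from standard arguments, given in Appendix C. Part 1 uses discriminations of both signs. Together with Theorem 1, they give the following requirements over $\mathcal C(s)$, for fixed $s$ and a small fixed error.

| Target | Data | Number of LLMs |
|---|---|---|
| Size of the correlation | $\mathbf R,\mathbf T$ | order $J^{2/3}$, necessary and sufficient |
| Total discrimination $S$ | $\mathbf R,\mathbf T$ | order $J^{2/3}$, necessary and sufficient |
| Total discrimination $S$ | $\mathbf R$ | at least order $J$ |
| Discrimination vector $a$ | $\mathbf R,\mathbf T$ | at least order $J$ |

So when $J^{2/3}\ll N\ll J$, CoT lengths allow consistent estimation of a quantity defined by the accuracy model alone. In the same range, neither the accuracy data nor item-by-item calibration can deliver it uniformly over the class.

### 4.3 Multidimensional abilities

**Theorem 2.** Fix $K\ge1$. Let $L$ be sufficiently large in terms of $K$, let $J\ge C$, and let $1\le N\le J$. Then
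$$\inf_{\tilde q}\ \sup_{\mathcal D_K}\ E\big|\tilde q-\|\rho\|^2\big|\ \asymp\ \min\Big\{1,\ \frac{J^K}{N^{K+1/2}}\Big\},$$
where the infimum is over all estimators based on $(\mathbf R,\mathbf T)$. Algorithm 2 attains this rate.

In particular, as $J\to\infty$ with $N\le J$, uniformly consistent estimation over $\mathcal D_K$ is possible if and only if $N/J^{2K/(2K+1)}\to\infty$.

The lower bound, proved in Appendix D, arranges the abilities in a chain. Speed is correlated with the first ability, and each ability is correlated with the next. The multiple correlation depends on the last link, but each link shrinks the available information about the next ability by a factor of order $N/J$.

## 5 Discussion

We have determined how many LLMs are needed to estimate the correlation on which LaRT rests. The lower bounds apply to every method, including marginal maximum likelihood. They remain valid if the speeds $\tau_i$ are observed exactly, so more precise CoT measurements cannot improve the rates.

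The results are worst-case statements under a correctly specified model. The hardest benchmarks have many weak or uninformative items, and we do not claim that the datasets of Xu et al. (2025) are of this kind. Our estimators are designed to establish the rates, and their constants have not been optimized.

Three questions remain. The first is whether marginal maximum likelihood attains these rates when $N\ll J$. The second is how Theorem 1 changes as $\rho\to0$. The third is the analogue of Theorem 2 for strong items or for factors of unequal strength.

## References

Baik, J., Ben Arous, G., and Péché, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Annals of Probability*, 33:1643–1697.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *Journal of Functional Analysis*, 22:366–389.

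Chen, Y., Li, X., and Zhang, S. (2019). Joint maximum likelihood estimation for high-dimensional exploratory item factor analysis. *Psychometrika*, 84:124–146.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume I, pages 317–366.

Du, H., Hu, H., and Lepsveridze, S. (2026). Optimal spectral algorithms for correlated two-view models in high dimensions. arXiv:2605.19364.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *Advances in Neural Information Processing Systems*, 31.

Onatski, A., Moreira, M. J., and Hallin, M. (2013). Asymptotic power of sphericity tests for high-dimensional data. *Annals of Statistics*, 41:1204–1231.

Perry, A., Wein, A. S., Bandeira, A. S., and Moitra, A. (2018). Optimality and sub-optimality of PCA I: Spiked random matrix models. *Annals of Statistics*, 46:2416–2451.

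Plackett, R. L. (1954). A reduction formula for normal multivariate integrals. *Biometrika*, 41:351–360.

Ranger, J. (2013). A note on the hierarchical model for responses and response times in tests of van der Linden (2007). *Psychometrika*, 78:538–544.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

van der Linden, W. J. (2007). A hierarchical framework for modeling speed and accuracy on test items. *Psychometrika*, 72:287–308.

van der Linden, W. J., Klein Entink, R. H., and Fox, J.-P. (2010). IRT parameter estimation with response times as collateral information. *Applied Psychological Measurement*, 34:327–347.

Verzelen, N. and Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli*, 24:3683–3710.

Xu, Z., Liu, J., Wang, Y., and Gu, Y. (2025). Latency-Response Theory model: Evaluating large language models via response accuracy and chain-of-thought length. arXiv:2512.07019.Zhang, H., Chen, Y., and Li, X. (2020). A note on exploratory item factor analysis by singular value decomposition. *Psychometrika*, 85:358–372.

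## Appendix A Proof of the Upper Bound in Theorem 1

Both losses are at most one. We may therefore assume $N\ge12$, and it suffices to bound the risks by a multiple of
$$\varepsilon_*=n^{-1/2}\big(1+1/S+J/(nS^2)\big).$$
Put $u_j=|a_j|+n^{-1/2}$, so that $\sum_ju_j^2\le2(S+J/n)$.

### A.1 Auxiliary lemma

**Lemma 2.** $\|\hat M_1-\nu^2V\|_{L^2}+\|\hat M_2-\nu^4V\|_{L^2}\lesssim S^2\varepsilon_*$.

*Proof.* We first control $\hat D_{jk}$. On the compact set where $|t|\le L^2/(1+L^2)$ and $|\beta|,|\beta'|\le L$, the functions $\Psi$ and $D$ are Lipschitz and $\partial_t\Psi\ge c$. With $t_{jk}=\alpha_j\alpha_k$, the minimizing property of $\hat t_{jk}$ gives
$$c|\hat t_{jk}-t_{jk}|\le2\big|\Psi(t_{jk};\hat\beta_j,\hat\beta_k)-\hat\Gamma^{(4)}_{jk}\big|\lesssim|\hat\Gamma^{(4)}_{jk}-\Gamma_{jk}|+|\hat\beta_j-\beta_j|+|\hat\beta_k-\beta_k|.$$
Hence $\|\hat D_{jk}-D_{jk}\|_{L^2}\lesssim n^{-1/2}$.

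For $I\subseteq\{1,\dots,J\}$, let $E_I$ denote conditional expectation given all latent traits, all CoT lengths, and the columns of $\mathbf R$ indexed by $I$. The remaining columns are conditionally independent. Applied to $\hat w_j$ or $\hat\Gamma_{jk}$, the operator $E_I$ replaces each $X_j$ with $j\notin I$ by
$$\bar X_j=\frac{\Phi(a_j\theta_i+b_j)-\Phi(a_j\theta_{i'}+b_j)}{\sqrt2},\qquad|\bar X_j|\le|a_j|\,|\theta_i-\theta_{i'}|.$$
The result is still an unbiased average of $n$ independent terms.

Put $p_j=1$ for $j\in I$ and $p_j=|a_j|$ otherwise. Put $q_j=|a_j|+n^{-1/2}p_j$, so that $q_j\lesssim p_j$. Define the *error* of a factor to be its $L^2$ distance from its target, and its *size* to be its error plus the absolute value of its target. Since $|w_j|\lesssim|a_j|$ and $|\Gamma_{jk}|\lesssim|a_ja_k|$, the following bounds hold up to constants.

| Factor | Error | Size |
|---|---|---|
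| $E_I\hat w_j$ | $n^{-1/2}p_j$ | $q_j$ |
| $E_I\hat\Gamma_{jk}$ | $n^{-1/2}p_jp_k$ | $\min\{q_jp_k,\ p_jq_k\}$ |
| $E_I\hat D_{jk}$ | $n^{-1/2}$ | $1$ |

Let $Z_{jk}$ be the $(j,k)$ summand of $\hat M_1$, or of $\hat M_2$, minus its target. Its four factors come from different folds, so $E_I$ acts on them separately and leaves them independent. By telescoping, the error of a product of independent factors is at most the sum of each factor's error times the sizes of the others. For either statistic, the table gives
$$\|E_IZ_{jk}\|_{L^2}\lesssim n^{-1/2}(p_jq_j)(p_kq_k).\tag{A.1}$$
Here $p_jq_j=u_j$ if $j\in I$, and $p_jq_j\le2a_j^2$ otherwise.

For two pairs $(j,k)$ and $(l,m)$, take $I=\{j,k\}\cap\{l,m\}$. Conditional independence gives $E[Z_{jk}Z_{lm}]=E[E_IZ_{jk}\,E_IZ_{lm}]$. Apply Cauchy–Schwarz and (A.1), and sum separately over $|I|=2,1,0$. This yields
$$E\Big(\sum_{j\ne k}Z_{jk}\Big)^2\lesssim\frac1n\Big\{\Big(\sum_ju_j^2\Big)^2+S^2\sum_ju_j^2+S^4\Big\}\lesssim S^4\varepsilon_*^2.\qquad∎$$

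### A.2 Estimation of $|\rho|$

Since $|g_j|\asymp|a_j|$ and $\max_ja_j^2\le S/3$, we have $V\asymp S^2$. Also $\nu^2\in[L^{-4},L^2]$. We claim that
$$|\hat x-\nu^2|\lesssim\big(|\hat M_1-\nu^2V|+|\hat M_2-\nu^4V|\big)/V.\tag{A.2}$$
If $\hat M_1\ge\nu^2V/2$, this follows by subtracting the two ratios. Otherwise the right side is bounded below by a constant, while the left side is at most $L^2$.

Lemma 2 now gives $E|\hat x-\nu^2|\lesssim\varepsilon_*$. Both $\hat x$ and $\hat y$ lie in fixed compact subsets of $(0,\infty)$, so (1) implies $E|\hat r-|\rho||\lesssim\varepsilon_*$.

### A.3 Estimation of $S$

Put $d_j=\nu^2\phi(\beta_j)^2-w_j^2$. Then $d_j=\nu^2\phi(\beta_j)^2/(1+a_j^2)\ge d_0$ and $a_j^2=w_j^2/d_j$. With $Z_j=\hat w^{(5)}_j\hat w^{(6)}_j-w_j^2$,
$$\hat S-S=\sum_j\frac{Z_j}{\hat d_j}+\sum_jw_j^2\Big(\frac1{\hat d_j}-\frac1{d_j}\Big).$$
Since $E|\hat d_j-d_j|\lesssim\varepsilon_*$, the second sum has expected absolute value $\lesssim S\varepsilon_*$.

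The table above gives $\|Z_j\|_{L^2}\lesssim n^{-1/2}u_j$ and $\|E_\varnothing Z_j\|_{L^2}\lesssim n^{-1/2}a_j^2$. By conditional independence of the columns, for fixed numbers $|e_j|\le1$,
$$\Big\|\sum_je_jZ_j\Big\|_{L^2}\lesssim n^{-1/2}\big(S+\sqrt{S+J/n}\big)\lesssim S\varepsilon_*.\tag{A.3}$$
The weights $1/\hat d_j$ are bounded and independent of folds 5 and 6, so (A.3) controls the first sum. ∎

## Appendix B Proof of the Lower Bound in Theorem 1

### B.1 Standard tools

We use Le Cam's method and the conditional second-moment method (Tsybakov, 2009; Perry et al., 2018) in the following forms.

**(T1)** Suppose two priors induce data laws within TV distance $1/2$. Suppose each prior gives mass at least $0.95$ to a set of admissible parameters, on which an estimate on the wrong side of a fixed threshold has loss at least $\Delta$. Then the minimax risk is at least $\Delta/5$.

**(T2)** We have $2\,\mathrm{TV}(P,Q)\le\{E_Q(dP/dQ)^2-1\}^{1/2}$. If $Q$ is standard Gaussian and $P$ adds an independent random mean $\mathbf M$, then $E_Q(dP/dQ)^2=Ee^{\langle\mathbf M,\mathbf M'\rangle}$, where $\mathbf M'$ is an independent copy. Conditioning a latent variable on an event of probability $1-\epsilon$ changes the data law by at most $\epsilon$ in TV.

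**(T3)** If $Ee^{\epsilon_0X^2}\le C_0$, then Jensen's inequality gives $Ee^{\epsilon X^2}\le C_0^{\epsilon/\epsilon_0}$ for $0\le\epsilon\le\epsilon_0$.

### B.2 The hypotheses

For $v\in[0,1]^J$ and $0\le\delta\le1$, take $b_j=\omega_j=0$, $\varphi_j=\lambda_j=1$, and
$$a=\sqrt{2+\delta}\,v,\qquad\rho=-(2+\delta)^{-1/2}.$$
Then $R_{ij}=\mathbf 1\{Y_{ij}>0\}$, where
$$\mathbf Y=zv^\top+\mathbf E,\qquad z=-\tau+\sqrt{1+\delta}\,\xi,$$
and $\tau,\xi\in\mathbb R^N$ and $\mathbf E\in\mathbb R^{N\times J}$ are independent and standard Gaussian.

The data are generated from $(\tau,\mathbf Y)$ by a kernel that does not depend on $(v,\delta)$. It therefore suffices to compare laws of $(\tau,\mathbf Y)$. Moving from $0$ to $\delta$ changes $|\rho|$ by at least $\delta/11$ and multiplies $S$ by $1+\delta/2$.

First take $v_j=\sqrt{s/J}$ for all $j$. Both hypotheses belong to $\mathcal C^+(s)$. Given $\tau$, the rows of $\mathbf Y$ are independent with laws $N(-\tau_iv,\ I+(1+\delta)vv^\top)$. The Kullback–Leibler divergence between the hypotheses is
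$$\tfrac N2\{x-\log(1+x)\}\le Nx^2/4,\qquad x=\delta s/(1+s).$$
By Pinsker's inequality and (T1), both risks are
$$\gtrsim\min\{1,\ N^{-1/2}(1+1/s)\}.\tag{B.1}$$

### B.3 A sparse nonnegative prior

Put $\Lambda=Ns^2/J$ and $p=Ns/J$. Let the $v_j$ be independent, equal to $N^{-1/2}$ with probability $p$ and to zero otherwise. Write $P_\delta$ for the resulting law of $(\tau,\mathbf Y)$.

**Lemma 3.** There are absolute constants $0<\kappa\le1/2$ and $N_0$ with the following property. If $N\ge N_0$, $p\le1/2$ and $\delta\le\kappa\min\{1,1/(\sqrt N\Lambda)\}$, then $\mathrm{TV}(P_0,P_\delta)\le1/2$.

*Proof.* In distribution, $z=h+\sqrt\delta\,\eta$, where $h=-\tau+\xi$ and $\eta$ is an independent standard Gaussian vector.

*Step 1: remove the perturbation along $h$.* Write $h=re$ with $r=\|h\|$, and write $\eta=\zeta e+\eta_\perp$ with $\eta_\perp\perp e$. Then $\zeta$ is standard normal and independent of $(\tau,h,\eta_\perp)$.

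Put $h'=(r+\sqrt\delta\zeta)e$, so that $z=h'+\sqrt\delta\,\eta_\perp$. Let $\tilde P_\delta$ be the law obtained when $z=h+\sqrt\delta\,\eta_\perp$ instead. The vectors $h$ and $h'$ have the same orthogonal complement. Hence a single kernel produces $P_\delta$ from $(\tau,h')$ and $\tilde P_\delta$ from $(\tau,h)$.

We can write $\tau=-h/2+\xi_0$, where $r$, $e$ and $\xi_0\sim N(0,I/2)$ are independent. Then $(\tau,h')$ is obtained from the formula for $(\tau,h)$ by shifting $r$ by $\sqrt\delta\zeta$ and $\xi_0$ by $\sqrt\delta\zeta e/2$.

Shifting a unimodal density by $t$ costs at most $|t|$ times its maximum in TV. The density of $r=\sqrt2\chi_N$ is unimodal, and Stirling's formula bounds it uniformly in $N$. Conditioning on $(\zeta,e)$ therefore gives
$$\mathrm{TV}(P_\delta,\tilde P_\delta)\lesssim\sqrt\delta.$$

*Step 2: condition on the informative row.* Reveal $(\tau,h)$. Outside an event of probability at most $8/N$, we have $r^2\le3N$. Rotate $\mathbb R^N$ so that $e$ is the first basis vector.

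Under both $P_0$ and $\tilde P_\delta$, the first row of $\mathbf Y$ is $rv$ plus noise. The other rows are pure noise under $P_0$. Under $\tilde P_\delta$ they have mean $\sqrt\delta\,\eta_\perp v^\top$, where $\eta_\perp\sim N(0,I_{N-1})$. Condition on $\|\eta_\perp\|^2\le2N$, at a cost of at most $2/N$.

Apply (T2) conditionally on the first row, and then average over that row. The second moment of the likelihood ratio is
$$E\exp\{\delta\,O\,\langle v,v'\rangle\},\qquad O=\langle\eta_\perp,\eta_\perp'\rangle.$$
Here $v,v'$ are conditionally independent draws from the posterior given the first row, and they are independent of $O$.

The coordinates are independent, so $N\langle v,v'\rangle\sim\mathrm{Binomial}(J,q)$. With $m=r/\sqrt N\le\sqrt3$,
$$q=\int\frac{p^2\phi(y-m)^2}{p\phi(y-m)+(1-p)\phi(y)}\,dy\le2p^2e^{m^2}\le41p^2.$$
Hence $Jq\le41N\Lambda$.

*Step 3: bound the second moment.* Put $X=O/\sqrt N$ and $t=\delta O/N$, so that $|t|\le2\delta\le1$. Given $O$, the binomial moment generating function is at most
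$$\exp\{Jq(e^t-1)\}\le\exp\{41\Lambda(\delta\sqrt N|X|+\delta^2X^2)\}\le\exp\{41\kappa(1+2X^2)\}.$$
Given $\eta'_\perp$, and before truncation of $\eta_\perp$, the variable $X$ is centered normal with variance at most 2. Thus $Ee^{X^2/8}\le3$ after truncation, for $N\ge4$.

By (T3), the second moment is $1+O(\kappa)$ for small $\kappa$. Altogether, $\mathrm{TV}(P_0,P_\delta)\le C\sqrt\kappa+10/N$. ∎

### B.4 Completion of the proof

Fix $\kappa$ as in Lemma 3, and let $M$ be a large absolute constant. The bound (B.1) already proves the theorem unless
$$\Lambda^{-1}\ge M(1+1/s)\qquad\text{and}\qquad N^{-1/2}(1+1/s)\le1/M.$$
Assume both inequalities. Then $p=\Lambda/s\le1/M$ and $N\ge M^2$. Since $1+1/s\ge2/\sqrt s$, we also have $Ns\ge4M^2$. Set
$$\delta=\kappa\min\{1,1/(\sqrt N\Lambda)\}.$$
Then $\delta\asymp\varepsilon(N,J,s)$ and $\delta\ge2\kappa M/\sqrt{Ns}$.

The number $k$ of nonzero $v_j$ has mean $Ns$ and variance at most $Ns$. For large $M$, Chebyshev's inequality gives $|k-Ns|\le\delta Ns/20$ with probability at least $0.95$. On this event $k\ge3$, and both hypotheses belong to $\mathcal C^+(s)$.

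On the same event, $S\le(2+0.1\delta)s$ under the first hypothesis, and $(2+0.85\delta)s\le S\le4s$ under the second. The two values of $|\rho|$ differ by at least $\delta/11$. Lemma 3 and (T1) show that both risks are $\gtrsim\delta$. ∎

## Appendix C Proof of Proposition 1

Throughout, take $b_j=\omega_j=0$, $\varphi_j=\lambda_j=1$ and $\rho=-1/\sqrt2$.

**Part 1.** Let $J'$ be the largest odd integer not exceeding $J$. For $S\in\{s,2s\}$, let $a_1,\dots,a_{J'}$ equal $\pm\sqrt{S/J'}$ with independent fair signs, and set any remaining entry to zero. The law of $\mathbf R$ is invariant under $a\mapsto-a$. We may therefore condition on $\sum_ja_j>0$ without changing the mixture, and the conditioned prior is supported on $\mathcal C(s)$.

The responses are determined by the signs of $\theta a^\top+\mathbf E$. Using the unconditioned prior, we compare this matrix with pure noise. Condition on $\|\theta\|^2\le20N$, at a cost of at most $1/20$. With $X=\langle\theta,\theta'\rangle/\sqrt N$, the second moment is
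$$E\cosh\big(S\langle\theta,\theta'\rangle/J'\big)^{J'}\le Ee^{3\Lambda X^2},\qquad\text{and}\qquad Ee^{X^2/80}\le2.$$
By (T2) and (T3), the two mixtures are within TV distance $1/2$ when $\Lambda=Ns^2/J$ is small. Now apply (T1) with threshold $4s/3$.

**Part 2.** Consider the hypercube $a_j\in\{\sqrt{s/J},\sqrt{2s/J}\}$. It lies in $\mathcal C^+(s)$ because $J\ge5$. Even if $\theta$, $\tau$ and $\theta a^\top+\mathbf E$ are revealed, neighboring vertices have Kullback–Leibler divergence $(\sqrt2-1)^2Ns/(2J)\le0.09$. Assouad's lemma (Tsybakov, 2009) gives a vertex with $E\|\tilde a-a\|^2\gtrsim s$. Since $\|a\|^2\le2s$, the claim follows. ∎

## Appendix D Proof of Theorem 2

### D.1 Upper bound

We may assume $n\ge1$.

*Bias.* Lemma 1 gives $\Gamma_{jk}=g_j^\top g_k+O(\|a_j\|^2\|a_k\|^2)$ for $j\ne k$. Therefore
$$\|\Gamma-\mathbf G\mathbf G^\top\|\lesssim\max_j\|a_j\|^2+\sum_j\|a_j\|^4\lesssim J^{-1/2}.$$
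It follows that $\|\Gamma\|+\|w\|\lesssim1$, and that $|w^\top\Gamma^kw-m_k|\lesssim J^{-1/2}$ for $k\le2K-1$.

*Variance.* Given the latent traits, the vector $X=(X_j)$ has independent bounded coordinates. Its conditional mean has norm at most $\|\mathbf A(\theta_i-\theta_{i'})\|$. Hence $E(x^\top X)^4\lesssim\|x\|^4$ for every fixed $x$. Also $|\sum_jx_jy_jX_j^2|\le\|x\|\|y\|$. These two bounds give
$$\operatorname{Var}(y^\top\hat\Gamma x)\lesssim\|x\|^2\|y\|^2/n,\qquad\operatorname{Var}(y^\top\hat w)\lesssim\|y\|^2/n.\tag{D.1}$$

Summing (D.1) over coordinate vectors $y$ yields $E\|\hat\Gamma x\|^2\lesssim(1+J/n)\|x\|^2$ and $E\|\hat w\|^2\lesssim1+J/n$. By independence of the folds, $y_i=\hat\Gamma^{(i)}\cdots\hat\Gamma^{(1)}\hat w^{(0)}$ satisfies $E\|y_i\|^2\lesssim(1+J/n)^{i+1}$. Now
$$\hat m_k-w^\top\Gamma^kw=(y_0-w)^\top\Gamma^kw+\sum_{i=1}^ky_{i-1}^\top(\hat\Gamma^{(i)}-\Gamma)\Gamma^{k-i}w+y_k^\top(\hat w^{(2K)}-w).$$
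Apply (D.1) to each term, conditionally on the earlier folds. Since $N\le J$,
$$\max_{k\le2K-1}\|\hat m_k-m_k\|_{L^2}\lesssim N^{-1/2}(J/N)^K.\tag{D.2}$$

*Inversion.* Choose $x_1,\dots,x_{2K}\in[1/L_1,L_1]$ to include all atoms of $\mu$ and $\hat\mu$. The polynomial
$$x^{-1}\Big\{1-\prod_{i=1}^{2K}(1-x/x_i)\Big\}$$
has degree $2K-1$ and bounded coefficients, and it equals $1/x$ at every atom. Thus
$$\Big|\int x^{-1}d(\hat\mu-\mu)\Big|\lesssim\max_k\Big|\int x^kd(\hat\mu-\mu)\Big|\le2\max_k|\hat m_k-m_k|.$$
Together with (D.2) and (1), this proves the upper bound.

### D.2 The chain construction

Put $J_0=\lfloor J/K\rfloor$ and $\ell=\sqrt{N/J}$. Form $K$ blocks of $J_0$ items, and give any remaining items zero loadings. Take $b_j=\omega_j=0$ and $\varphi_j=\lambda_j=1$.

The risk is always $\gtrsim N^{-1/2}$. To see this, let block $l$ load on coordinate $l$ with weight $J_0^{-1/2}$, and compare $\rho=(1/2,0,\dots,0)$ with $\rho=(1/2+c/\sqrt N,0,\dots,0)$. The Kullback–Leibler divergence is $O(c^2)$ even when the traits are observed. We may therefore assume that $N$ exceeds a large constant and that $\ell$ is below a small constant.

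For a small constant $\kappa>0$, put $t^2=\kappa\min\{1,N^{-1/2}\ell^{-2K}\}$. Let $\tau,h_2,\dots,h_{K+1}$ be independent standard Gaussian vectors in $\mathbb R^N$, and let $h_1=t\tau$. For $\gamma\in\{1/2,1\}$, define
$$z_l=\frac{h_l+h_{l+1}}2\quad(l<K),\qquad z_K=\frac{h_K+\gamma h_{K+1}}2.$$
The responses in block $l$ are given by the signs of $\mathbf Y_l=z_lv_l^\top+\mathbf E_l$. Here $\mathbf E_l$ is standard Gaussian, and the $v_l\sim N(0,I_{J_0}/J_0)$ are independent. We reveal $\tau$ and all the $\mathbf Y_l$.

Let $\Sigma$ be the covariance matrix of the $K$ factors $z_l$ for one LLM. The map from $(h_2,\dots,h_{K+1})$ to the factors is triangular, with diagonal entries at least $1/4$. Hence $c_KI\preceq\Sigma\preceq I$ for some $c_K>0$ depending only on $K$.

Whitening the factors gives a $K$-dimensional LaRT model with
$$\mathbf A^\top\mathbf A=\Sigma^{1/2}\operatorname{diag}(\|v_l\|^2)\,\Sigma^{1/2},\qquad\max_j\|a_j\|\le\max_l\|v_l\|_\infty.$$
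For large $L$ and $J$, this model belongs to $\mathcal D_K$ with probability at least $0.95$.

In the coordinates $(\tau,h_2,\dots,h_{K+1})$, the factors span the hyperplane with normal vector $(1/t,-1,1,\dots,(-1)^K/\gamma)$. Projecting the first coordinate vector onto this hyperplane gives
$$\|\rho\|^2=1-\frac1{1+t^2(K-1+\gamma^{-2})}.$$
The values for $\gamma=1/2$ and $\gamma=1$ differ by $\gtrsim t^2$. By (T1), it remains to show that the two data laws are within TV distance $1/2$.

### D.3 Information decays along the chain

Let $\mathcal H=(\tau,\mathbf Y_1,\dots,\mathbf Y_{K-1})$. Its law does not depend on $\gamma$. Write $\bar h_l=E[h_l\mid\mathcal H]$.

**Lemma 4.** With probability at least $0.98$ over $\mathcal H$,
$$\|\bar h_K\|\lesssim t\sqrt N\,\ell^{K-1}+1,\qquad E\big[e^{\langle u,h_K-\bar h_K\rangle}\mid\mathcal H\big]\le e^{\|u\|^2}\quad\text{for all }u\in\mathbb R^N.$$

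*Proof.* For $K=1$ this is immediate, so let $K\ge2$. Put $\mathbf W_l=\mathbf Y_l\mathbf Y_l^\top/J_0-I$. Given $z_l$, the columns of $\mathbf Y_l$ are independent with law $N(0,I+z_lz_l^\top/J_0)$.

The singular values of a standard Gaussian $N\times J_0$ matrix lie within $2\sqrt N$ of $\sqrt{J_0}$ with probability at least $1-2e^{-N/2}$ (Davidson and Szarek, 2001). Combining this with Markov's inequality, we have with probability at least $0.98$ that
$$\max_{l<K}\|\mathbf W_l\|\lesssim\ell,\qquad\|\tau\|^2+\sum_{l=2}^KE[\|h_l\|^2\mid\mathcal H]\lesssim N.\tag{D.3}$$
Fix such an $\mathcal H$. In the rest of this proof, all expectations are conditional on it.

*Strong log-concavity.* The posterior density of $(h_2,\dots,h_K)$ is proportional to $e^{-\mathcal V}$, where
$$\mathcal V=\frac12\sum_{l=2}^K\|h_l\|^2-\sum_{l=1}^{K-1}F_l(z_l).$$
Writing $x=\|z\|^2/J_0$, the log-likelihood of block $l$ is, up to a constant,
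$$F_l(z)=\frac{z^\top\mathbf W_lz}{2(1+x)}+\frac{J_0}2\Big\{\frac x{1+x}-\log(1+x)\Big\}.$$
Direct differentiation bounds the norm of the Hessian of the first term by $4\|\mathbf W_l\|$. The Hessian of the second term has eigenvalues $-x/(1+x)^2$ and $x(x-3)/(1+x)^3$, both at most $1/4$.

The linear part of the map $(h_2,\dots,h_K)\mapsto(z_1,\dots,z_{K-1})$ is a contraction. Hence $\nabla^2\mathcal V\succeq I/2$ everywhere when $\ell$ is small. The inequality of Brascamp and Lieb (1976) bounds the covariance matrix of any such density by $2I$. It applies equally to every exponential tilt, so the cumulant generating function has Hessian at most $2I$. This proves the second assertion.

*Decay of the means.* We have
$$\nabla F_l(z)=\frac{\mathbf W_lz}{1+x}-f_l(z)\,z,\qquad f_l(z)=\frac{x+z^\top\mathbf W_lz/J_0}{(1+x)^2},\qquad|f_l|\le\min\{2x,1\}.$$
For any scalar function $f$ with $|f|\le1$, the covariance bound gives $\|E[fz_l]\|\le|Ef|\,\|Ez_l\|+\sqrt2$. By (D.3), $E|f_l(z_l)|\lesssim\ell^2$. Therefore
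$$\|E\nabla F_l(z_l)\|\lesssim\ell\,\|Ez_l\|+1.$$

Integration by parts gives $E\nabla\mathcal V=0$. That is, for $2\le l\le K$,
$$2\bar h_l=E\nabla F_{l-1}(z_{l-1})+\mathbf 1\{l<K\}\,E\nabla F_l(z_l).$$
So $H_l=\max_{l\le m\le K}\|\bar h_m\|$ satisfies $H_l\le C\ell H_{l-1}+C$ for $2\le l\le K$. Since $H_1=\max\{t\|\tau\|,H_2\}$ and $\ell$ is small, $H_1\lesssim t\sqrt N+1$. Iterating the recursion proves the first assertion. ∎

### D.4 The last block

Fix $\mathcal H$ as in Lemma 4, and write $z_K=\bar z+r$ with $\bar z=\bar h_K/2$. For both values of $\gamma$, the residual satisfies $Ee^{\langle u,r\rangle}\le e^{\|u\|^2}$ and $E\|r\|^2\le N$. Condition on $\|r\|^2\le100N$, at a cost of at most $0.01$. By Lemma 4 and the choice of $t$,
$$\|\bar z\|^2\lesssim N,\qquad\epsilon:=\sqrt N\,\|\bar z\|^2/J\lesssim\kappa+\ell^2.$$

We compare the conditional law of $\mathbf Y_K$ with the law $Q$ under which the columns are independent $N(0,\Sigma_0)$ vectors, where $\Sigma_0=I+\bar z\bar z^\top/J_0$. This reference law does not depend on $\gamma$.

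Multiply the data, $\bar z$ and $r$ by the contraction $\Sigma_0^{-1/2}$, keeping the same notation. All the preceding bounds remain valid. The columns are now standard Gaussian under $Q$. Under the hypothesis, given $r$, they are $N(0,I+\Delta)$ with
$$J_0\Delta=(\bar z+r)(\bar z+r)^\top-\bar z\bar z^\top,\qquad\|\Delta\|_F\lesssim\ell^2.$$

Let $r'$ be an independent copy of $r$, with corresponding matrix $\Delta'$. Gaussian integration shows that the second moment of the likelihood ratio is
$$E\det(I-\Delta\Delta')^{-J_0/2}\le E\exp\Big\{\frac{J_0}2\big(\operatorname{tr}\Delta\Delta'+\|\Delta\Delta'\|_F^2\big)\Big\}.$$
The inequality follows from the power series of $\log\det$, since $\|\Delta\Delta'\|_F\le1/2$.

Put $x=\langle\bar z,r\rangle$, $x'=\langle\bar z,r'\rangle$ and $O=\langle r,r'\rangle$. Expanding the products gives
$$J_0^2\operatorname{tr}\Delta\Delta'=2\|\bar z\|^2O+2xx'+2O(x+x')+O^2,$$
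$$J_0^2\|\Delta\Delta'\|_F\lesssim N\big(\|\bar z\|^2+|x|+|x'|+|O|\big).$$
With $X^2=(x^2+x'^2+O^2)/N$, the exponent is therefore at most
$$C\big(\epsilon|X|+\ell^2X^2+\epsilon^2\big)\lesssim(\kappa+\ell^2)(1+X^2).$$

Each of $x$, $x'$ and $O$ is, conditionally on the other residual, a linear form in one residual with coefficient norm $\lesssim\sqrt N$. Truncation multiplies the density of each residual by at most 2. The sub-Gaussian bound and Hölder's inequality then give $Ee^{cX^2}\le C$. By (T3), the second moment is $1+O(\kappa+\ell^2)$.

By (T2), both conditional laws are within $0.01+C\sqrt{\kappa+\ell^2}$ of $Q$. After averaging over $\mathcal H$, the two data laws are within TV distance $0.04+C\sqrt{\kappa+\ell^2}$. This is at most $1/2$ for small $\kappa$ and $\ell$. Finally, (T1) gives a minimax risk
$$\gtrsim t^2\asymp\min\{1,\ J^K/N^{K+1/2}\}.\qquad∎$$
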